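# Near-Optimal Threshold Control of a Non-Stationary Inventory-Queue, with Non-Exponential Charging Times and Many Batteries per Charger

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a battery-swapping station with $N$ batteries and $K$ chargers over a finite horizon, with time-varying Poisson demand and a time-varying charging price. For exponential charging times, Cheng and Yao showed that a time-dependent threshold on the number of depleted batteries is optimal. We consider charging times of unit mean whose expected remaining duration has a finite supremum $m^*$, in stations where $K\log N$ is small relative to $N$.

When $m^*=1$, as for constant and Erlang times, we construct a threshold policy from a one-dimensional storage problem. Its cost exceeds the optimum by $O((K+\sqrt N)\log N)$, provided that expected demand is $O(N^2)$ and that the price variation and the number of overload intervals are bounded. For first-come-first-served threshold policies, neither $K$ nor $\sqrt N$ can be dropped. When $m^*>1$ is attained, the same bound holds for a threshold policy that sets slow batteries aside. This case further requires long constant-price periods, prices at most the lost-demand penalty, and at most moderate overload.

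For step prices at most the penalty, we also find the heavy-traffic limit of the optimal cost whenever $m^*<\infty$. In the stationary case of this limit, with a price below the penalty, the exponential is the unique worst distribution.

## 1 Introduction

We study an inventory-queue over a finite horizon $[0,T]$. It has $N$ units, called batteries, and $K$ servers, called chargers. Demands arrive as a Poisson process with rate $\lambda(t)$. Each demand takes a charged battery and leaves a depleted one, or is lost at a penalty $\pi>0$ if no charged battery is on hand. An active charger costs $e(t)$ per unit time, and charging may be interrupted and resumed. The goal is to decide when to charge, and which batteries, so as to minimize the expected total cost.

Cheng and Yao (2026) [4] formulated this model for an electric-vehicle swapping station. For exponential charging times, they proved that it is optimal to run all available chargers when the number of depleted batteries reaches a threshold $i_t^{\min}$, and none otherwise. For phase-type times, the state has one coordinate per phase, and their description of the optimal control involves the unknown value function. Their experiments show three patterns that were left unproved: the control still resembles a threshold rule, low-variance distributions cost almost the same as the exponential, and high-variance distributions cost *less*.

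We prove counterparts of all three for stations with many batteries per charger. The common explanation is that depleted batteries are a store of postponed work. The capacity of this store is $N$ times the *largest expected remaining* charging time. To use all of it, the operator starts charging each battery and sets aside those that turn out to be slow.

#### Related Literature

Yang, Yao and Ye (2020) [16] establish threshold (reflection) control for stationary inventory-queues, including diffusion limits of non-Markovian ones. Ha (2000) [6] reduces the stationary single-server Erlang model to one variable, the work storage level, and observes numerically that a rule based on the stock count performs well. For swapping stations with time-varying data, Schneider et al. (2018) [11] use approximate dynamic programming, Sun et al. (2019) [13] a fluid model, and Cho et al. (2026) [5] deterministic integer programming. We know of no earlier bound on the optimality gap of count thresholds in the present model with non-exponential times.

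The closest antecedent of our capacity formula is Shifrin (2015) [12], who builds on Atar and Shifrin (2014) [2]. In a stationary multiclass single-server queue in heavy traffic, a shared buffer holds work up to its size times the largest class mean. Here the classes are created by partial service, the data vary over time, and the main bounds require no heavy-traffic limit.

Several other ideas have precedents. Target levels derived from convexity are standard in energy storage [14], and our recursion is an information relaxation in the sense of [3]. Without side information, $m^*=1$ is the condition under which first-come-first-served (FCFS) minimizes mean delay in the $M/G/1$ queue [1]. The insensitivity of processor sharing [8] already shows that, in steady state, any distribution can match the cost of the exponential. Variability has also been found beneficial under preemption in age-of-information problems [9].

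#### Key Contributions

Throughout, $m^*<\infty$. The upper bounds require $K+\sqrt N$ to be smaller than $N$ by a logarithmic factor.

- We bound the optimal cost from below, and the cost of a threshold policy from above, by values of a one-dimensional storage problem (Proposition 1, Theorem 1).

- The resulting optimality gap is of order $K+\sqrt N$, times a logarithm and an explicit factor depending on the data (Theorem 2). For $m^*=1$, it allows any price of bounded variation and any demand rate with finitely many overload intervals. For $m^*>1$, it requires that $m^*$ be attained and that condition (S) of §2.3 hold. Both terms are needed for FCFS thresholds (Proposition 2).

- We quantify the effect of the distribution. Over moderate horizons, and under the conditions of Theorem 2, it enters only through $m^*$ (Theorem 3). In heavy traffic with step prices at most $\pi$, it enters through $m^*$ and the second moment (Theorem 4).

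In §2 we set up the model and construct the policy. The optimality gap is bounded in §3, variability is studied in §4, and §5 concludes. The longer proofs are in the appendices.

## 2 Replenishment Control

### 2.1 Model and Problem Formulation

All batteries are charged at time $0$. Let $A$ be the demand process. Its rate $\lambda\ge0$ is integrable, and we write $\Lambda(s,t)=\int_s^t\lambda$ and $\Lambda=\Lambda(0,T)>0$. The price $e\ge0$ is right-continuous and of bounded variation. For a process such as $A$, we write $A(s,t]=A(t)-A(s)$.

A *charging model* is a charging time $S>0$ together with a filtration $(\mathcal F_a)_{a\ge0}$ for which $S$ is a stopping time. Here $\mathcal F_a$ is what the operator knows about a battery after charging it for $a$ time units. This may be only whether it has finished, or it may include its phase, as in [4]. We normalize $\mathbb ES=1$ and write $\sigma^2=\mathbb ES^2$.

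The $j$th demand carries an independent copy $(S_j,\mathcal F^j)$, called its mark. Let $\mathcal H_t$ be generated by the arrivals up to $t$ and their complete marks.

A policy specifies the charge $a_j(t)\le S_j$ received by time $t$ by the battery that demand $j$ leaves. Each depleted battery is charged at a rate in $[0,1]$, and the rates sum to at most $K$. The operator's information $\mathcal O_t\subseteq\mathcal H_t$ determines the $a_j(t)$ and the set of depleted batteries. It reveals nothing beyond the charge already given: as in [10], for every $E\in\mathcal O_t$ and every sequence $(s_j)$,
$$E\cap\{a_j(t)\le s_j\text{ for all }j\}\in\sigma(A)\vee\bigvee_j\mathcal F^j_{s_j}.\tag{1}$$

Let $I(t)\le N$ be the number of depleted batteries and $W(t)$ their total remaining charging time. Let $X(t)=\sum_{j\le A(t)}S_j$ and $U(t)=\sum_ja_j(t)$, and let $L(t)$ be the sum of $S_j$ over the demands lost by time $t$. Then
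$$W=X-U-L.\tag{2}$$
Whether a demand is lost is independent of its own mark. Hence the expected cost of the policy is
$$J=\mathbb E\Big[\int_0^Te\,dU+\pi L(T)\Big].\tag{3}$$
Let $V$ be the infimum of $J$ over all policies. Our bounds are stated in terms of
$$M=N+\Lambda+2,\qquad r=(K+\sqrt N)\log M,\qquad \Gamma=\pi+\mathrm{TV}(e\wedge\pi),$$
where TV is total variation on $[0,T]$. Constants $C,C_0,C_1$, and those hidden in $O(\cdot)$, depend only on the charging model and on the screening time $\tau$ defined below.

### 2.2 Stored Work

Let $m^*\ge1$ be the least constant such that
$$\mathbb E[(S-a)^+\mid\mathcal F_a]\le m^*\quad\text{a.s., for every }a\ge0.$$
**We assume that $m^*<\infty$.**

If only completion is observed, then $m^*=\sup_a\mathbb E[S-a\mid S>a]$. In this case, $m^*=1$ says that $S$ is "new better than used in expectation", which holds for constant times and for every distribution with increasing failure rate. If phases are observed, $m^*$ is the largest mean time to completion from a reachable phase. It is finite for every phase-type model, and equals $1$ for Erlang times.

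**Lemma 1.** *For every policy, every $t$, and $0<\eta<1/m^*$,*
$$\mathbb E\big[\exp(\eta W(t))\,(1-\eta m^*)^{I(t)}\big]\le1.$$
*In particular, $\mathbb EW(t)\le m^*\,\mathbb EI(t)$.*

No policy can therefore hold much more than $m^*N$ units of work. This suggests comparing the station with a *dam* of capacity $b$.

A control of the dam is a pair $(U,L)$ of nonnegative, nondecreasing, right-continuous, $\mathcal H_t$-adapted processes such that $U$ is $K$-Lipschitz and $X-U-L\in[0,b]$. We say that $U$ is *processed* and $L$ is *dumped*. Let $v(b)$ be the infimum of (3) over these controls.

**Proposition 1.** *There is a constant $C$ such that, for all $N,K,\lambda,e,\pi$,*
$$V\ge v(m^*N+Cr)-\pi.$$

Both results are proved in Appendix A.

### 2.3 Threshold Structure

**The order of charging.** A *screening time* is a stopping time $\tau\le S$ with $q:=\mathbb P(S>\tau)>0$. Put
$$\beta=\mathbb E[S-\tau\mid S>\tau],\qquad c=\mathbb E\tau=1-q\beta .$$
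A depleted battery is *unscreened* while $a_j<\tau_j$, and *held* afterwards. Chargers go first to unscreened batteries and then to held ones, oldest first within each group.

For $\tau\equiv0$ this order is FCFS, with $q=\beta=1$ and $c=0$. In general, $\beta\le m^*$, as one sees by rounding $\tau$ up to a fine grid. The supremum of $\beta$ is $m^*$: take $\tau=a$ on an event where $\mathbb E[(S-a)^+\mid\mathcal F_a]$ is close to $m^*$, and $\tau=S$ otherwise. We say that $m^*$ is *attained* if $\beta=m^*$ for some $\tau$. With observed phases it is attained by stopping at the first entry into the slowest phase, or at completion.

We work in one of two settings.

- **(F)** $\tau\equiv0$, with no further condition on $\lambda$ or $e$.
- **(S)** $\beta>1$; the price equals a constant $e_k\le\pi$ on each period $[t_{k-1},t_k)$ of a finite partition; $q\Lambda(t_{k-1},t_k)\ge N$ for every $k$; and $c\lambda(t)\le K$ for every $t$.

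Under (S), each period is long enough to fill the station with held batteries, and screening alone does not overload the chargers. Since $c<1$, some overload is allowed.

**The targets.** In setting (F), if $e$ is not a step function, we first replace it by one that samples $e$ at left endpoints and stays within $\pi/M$ of it. This does not increase $\Gamma$, and it changes every expected cost by at most $\pi$. So let $0=t_0<\dots<t_p=T$, let $e=e_k$ on period $k$, and put $\bar e_k=e_k\wedge\pi$ and $X_k=X(t_{k-1},t_k]$.

Fix $b>0$ and a level $w\in[0,b]$ at time $t_{k-1}$. The *flat-out path* $(W^0,U^0,L^0)$ on period $k$ starts from $w$, processes at rate $K$ whenever the dam is nonempty, and dumps only the overflow above $b$.

Set $v_p\equiv0$. Given $v_k$, let the target $z_k$ minimize $v_k(y)-\bar e_ky$ over $[0,b]$, with $z_k=b$ if $e_k>\pi$. Then define
$$\begin{aligned}
y_k(w)&=\max\{W^0(t_k),\ z_k\wedge(w+X_k)\},\\
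\gamma_k(w)&=\bar e_k\big(w+X_k-y_k(w)\big)+(\pi-\bar e_k)L^0(t_k),\\
v_{k-1}(w)&=\mathbb E\big[\gamma_k(w)+v_k(y_k(w))\big].
\end{aligned}\tag{4}$$
Finally, put $w_0=0$, $w_k=y_k(w_{k-1})$, and $\Xi=\sum_k\gamma_k(w_{k-1})\ge0$.

**Lemma 2.** *Each $v_k$ is convex, nondecreasing and $\pi$-Lipschitz on $[0,b]$. Moreover, $\mathbb E\,\Xi=v_0(0)\le v(b)$.*

The reason is that (4) solves the dam problem when each period's input is revealed at the start of that period. The proof is in Appendix B.

**The policy.** On period $k$, define
$$\zeta(t)=\big(z_k-q\beta\,\Lambda(t,t_k)\big)^+\ \text{ if }e_k\le\pi,\qquad \zeta(t)=\infty\ \text{ if }e_k>\pi.$$
The threshold policy runs $I(t)\wedge K$ chargers, in the order described above, when
$$I(t)\ \ge\ i_t^{\min}:=\lfloor\zeta(t)/\beta\rfloor+1,\tag{5}$$
and runs none otherwise. Equivalently, it is *on* when $\beta I(t)>\zeta(t)$, and *off* otherwise.

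This is the form of the optimal control in [4]. Under (F), the rule is to stop charging when the depleted batteries on hand, plus those expected before the next price change, do not exceed the target. It then uses no phase information.

To analyze the policy, say that a path $(W,U,L)$ satisfying (2) *tracks $\zeta$ within $\rho$* if $U$ is nondecreasing and $K$-Lipschitz and, for almost every $t$,
$$\dot U(t)=K\ \text{ if }W(t)>\zeta(t)+\rho,\qquad \dot U(t)=0\ \text{ if }W(t)<\zeta(t)-\rho.\tag{6}$$

**Lemma 3.** *There are constants $C_1$ and $C_0\ge4C_1+3$ with the following property. Assume (F) with a step price, or (S). Let $b=\beta N-C_0r>0$ and $\rho=C_1r$. Then there is an event $\mathcal A$, with $\mathbb E[X(T);\mathcal A^c]\le1$, on which:*

*(i) Under policy (5), the station tracks $\zeta$ within $\rho$. If a demand is lost at time $t$, then $W(t-)=W(t)\ge\beta N-\rho$.*

*(ii) There is a path $Z=X-U^Z-L^Z$, starting from $0$, that tracks $\zeta$ within $\rho$ and satisfies $Z\le b+\rho$. Its process $L^Z$ is nondecreasing and constant between arrivals, and $\int e\,dU^Z+\pi L^Z(T)\le\Xi$.*

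The difficult part is (i). The policy sees only a count, and the count measures stored work only if few batteries are waiting to be screened. Such a backlog could build up while the chargers are off. Appendix C shows that the slope of $\zeta$ prevents this.

**Theorem 1.** *Assume (F) or (S), and let $b=\beta N-C_0r>0$. The cost of the threshold policy (5) satisfies*
$$J\le v(\beta N-C_0r)+C_0\,r\,\Gamma.$$

*Proof.* Suppose first that $e$ is a step function, and work on $\mathcal A$. Let $D=W-Z$.

Between arrivals, $\dot D=\dot U^Z-\dot U$. If $D>2\rho$, then $W>\zeta+\rho$ or $Z<\zeta-\rho$, so $\dot D\le0$ by (6). Likewise, $\dot D\ge0$ if $D<-2\rho$.

At an arrival, $D$ jumps by $\Delta L^Z-\Delta L$. This is negative only if the demand is lost. In that case $D\ge\beta N-b-2\rho\ge2\rho$ both before and after the jump.

Two facts follow. First, $D\ge-2\rho$ throughout, so $R:=D\wedge2\rho$ satisfies $|R|\le2\rho$. Second,
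$$G:=L^Z-L-(D-2\rho)^+$$
is nondecreasing. Indeed, $(D-2\rho)^+$ is nonincreasing between arrivals, jumps by at most $\Delta L^Z$ at an admitted demand, and jumps by exactly $\Delta L^Z-\Delta L$ at a lost one.

By (2), $U-U^Z=G-R$, and clearly $L-L^Z\le-G$. Neither path processes work when $e>\pi$. The difference of their costs is therefore at most
$$\int(e\wedge\pi)\,d(G-R)-\pi G(T)\ \le\ -\sum_k\bar e_k\big(R(t_k)-R(t_{k-1})\big)\ \le\ 2\rho\Gamma,$$
where the last step is summation by parts.

Outside $\mathcal A$, the station's cost is at most $\pi X(T)$. Taking expectations gives
$$J\le v_0(0)+2\rho\Gamma+\pi.\tag{7}$$
Lemma 2 gives $v_0(0)\le v(b)$. Passing from the step function to a general price adds at most $2\pi$. Since $r\ge1$ and $\Gamma\ge\pi$, the theorem follows. ∎

The monotonicity of $G$ is what keeps errors from accumulating. The additive term in Theorem 1 involves the horizon only through $\log M$ and $\Gamma$, however many times the station fills and empties.

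## 3 Near-Optimality of the Threshold

### 3.1 The Optimality Gap

If $\beta=m^*$, then Proposition 1 and Theorem 1 involve dams whose capacities differ by $O(r)$. It remains to bound the value of this extra capacity.

Let $\bar v(b)$ be the value of the *fluid dam*, in which $X(t)$ is replaced by $\Lambda(0,t)$. Throughout §3 and §4.1, we assume that the overload set $\{t:\lambda(t)>K\}$ is a union of at most $\nu<\infty$ intervals.

**Lemma 4.** *The functions $v$ and $\bar v$ are convex and nonincreasing, and $\bar v$ is Lipschitz with constant $\Gamma+2\pi\nu$. For $0<\delta\le b$,*
$$\bar v(b)\le v(b)\le\bar v(b-\delta)+\frac{\pi\sigma^2\Lambda}{2\delta}.\tag{8}$$

The proof is in Appendix D. The lemma leads to our main result.

**Theorem 2.** *Assume either (F) with $m^*=1$, or (S) with $\beta=m^*$. There is a constant $C$ such that, whenever $Cr\le N$, the threshold policy of Theorem 1 satisfies*
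$$0\le J-V\le C\,(K+\sqrt N)\,\log M\,\Big(\Gamma+\pi\nu+\frac{\pi\Lambda}{N^2}\Big).$$
*The same upper bound holds for $|V-v(m^*N)|$.*

*Proof.* By convexity, the absolute slope of $v$ on $[N/2,\infty)$ is at most $\frac4N\big(v(N/4)-v(N/2)\big)$. By Lemma 4 with $\delta=N/4$, this is at most
$$\frac4N\Big(\bar v(0)-\bar v(N/2)+\frac{2\pi\sigma^2\Lambda}{N}\Big)\le2(\Gamma+2\pi\nu)+\frac{8\pi\sigma^2\Lambda}{N^2}.$$
Put $b_-=m^*N-C_0r$, which is at least $N/2$ if $C\ge2C_0$. Let $b_+$ be the capacity in Proposition 1. By that proposition and Theorem 1, the three numbers $V$, $J$ and $v(m^*N)$ all lie in $[\,v(b_+)-\pi,\ v(b_-)+C_0r\Gamma\,]$. Since $b_+-b_-=O(r)$, the result follows. ∎

For comparison, moving the charging of $N$ batteries across one price change is worth order $N$. If $\Gamma$ and $\nu$ are bounded and $K\log N=o(N)$, the gap is $o(N)$, even over a horizon with order $N^2$ demands.

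### 3.2 Sharpness

**Proposition 2.** *There are charging models with $m^*=1$, and data with $\pi=1$, $\Gamma\le2$, $\nu\le2$ and $\Lambda\le4N$, for which the following hold.*

*(i) In one family of instances, with $K$ even and large and any $N\ge K$, every FCFS threshold policy has $J-V\ge K/6$.*

*(ii) In another, with $K=1$ and $N$ large, every FCFS threshold policy has $J-V\ge c_0\sqrt N$, for a constant $c_0>0$.*

The term $K$ is the cost of switching all chargers together. The term $\sqrt N$ is the value of learning the total workload early, by partly charging every battery. The examples are in Appendix E.

## 4 Impact of Charging-Time Variability

### 4.1 Moderate Horizons

Let $V^{\exp}$ be the optimal cost in the exponential model of [4], with the same $N,K,\lambda,e,\pi$.

**Theorem 3.** *There is a constant $C$ such that the following hold whenever $Cr\le N$ and $\Lambda\le N^2$. Put $\varepsilon=(r+\sqrt\Lambda)(\Gamma+\pi\nu)$.*

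*(i) Without further conditions, $V\le V^{\exp}+C\varepsilon$.*

*(ii) If $m^*=1$, then $|V-V^{\exp}|\le C\varepsilon$.*

*(iii) Under (S) with $\beta=m^*$, the saving $V^{\exp}-V$ is within $C\varepsilon$ of $\bar v(N)-\bar v(m^*N)$.*

*Proof.* Lemma 4 with $\delta=\sqrt\Lambda/2$ gives $v(b)=\bar v(b)+O(\varepsilon)$ for $b\ge N/2$. Combining Proposition 1, Theorem 1 in setting (F), and the Lipschitz property of $\bar v$, we get
$$\bar v(m^*N)-O(\varepsilon)\le V\le\bar v(N)+O(\varepsilon).$$
The exponential model has $m^*=1$, so $V^{\exp}=\bar v(N)+O(\varepsilon)$. This proves (i) and (ii). Under (S), Theorem 1 improves the upper bound to $\bar v(m^*N)+O(\varepsilon)$, which proves (iii). ∎

The saving in (iii) can be of order $N$. For example, if $e\le\pi$ is constant and $\lambda\le K$, then $\bar v(b)=e(\Lambda-b)$ for $b\le\Lambda$. The saving is then $e(m^*-1)N+O(\varepsilon)$.

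The experiments in [4] use Erlang and hyperexponential times. The former have $m^*=1$. For the latter, with squared coefficient of variation $\chi>1$, one has $m^*=\big(1-\sqrt{(\chi-1)/(\chi+1)}\big)^{-1}$, which increases in $\chi$. Theorem 3 thus gives a leading-order cost that is flat for $\chi\le1$ and nonincreasing for $\chi>1$, which is the pattern reported there. The agreement is only qualitative, because those experiments have $K$ close to $N$ and a peak price above $\pi$ in our units.

### 4.2 Heavy Traffic

With order $N^2$ demands, the second moment also matters. Fix $T$, a bounded measurable function $\theta$ on $[0,T]$, and a step price with values $e_1,\dots,e_p\in[0,\pi]$. The $N$th station has $K=K_N$ chargers, where $K\log N=o(N)$. Its horizon, demand rate and price are
$$N^2T/K,\qquad K\big(1+\theta(Kt/N^2)/N\big),\qquad e(Kt/N^2).$$
Let $V_N$ be its optimal cost.

Let $\xi(t)=\int_0^t\theta+\sigma B(t)$, where $B$ is a standard Brownian motion. On period $k$, start from $x\in[0,b]$, follow the increments of $\xi$, and reflect at $0$ and $b$. Let $\hat W$ be the final position, and let $\hat Y$ and $\hat L$ be the total pushing at $0$ and at $b$. Define $\hat v_p\equiv0$ and
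$$\hat v_{k-1}(x)=\mathbb E\Big[\pi\hat L-e_k\hat Y+\min_{\hat W\le y\le b}\big\{\hat v_k(y)-e_k(y-\hat W)\big\}\Big].\tag{9}$$
Write $\hat v(b)=\hat v_0(0)$. This is reflection control within each period, followed by an upward move to a target at the end of the period.

**Theorem 4.** *In this regime, for every charging model with $m^*<\infty$,*
$$\frac1N\Big(V_N-N^2\int_0^Te(t)\,dt\Big)\longrightarrow\hat v(m^*).$$
*There is a sequence of threshold policies (5) whose costs are $V_N+o(N)$.*

Here $m^*$ need not be attained. The proof is in Appendix F.

**Corollary 1.** *Let $\theta$ and $e<\pi$ be constant, and put $\kappa=2m^*/\mathbb ES^2$. Then*
$$\lim_{T\to\infty}\frac{\hat v(m^*)}{T}=e\theta+(\pi-e)\,\frac{\theta}{1-\exp(-\kappa\theta)},$$
*where the fraction is $1/\kappa$ if $\theta=0$. This cost rate is strictly decreasing in $\kappa$. The exponential model has $\kappa=1$, and every non-exponential distribution has $\kappa>1$.*

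*Proof.* With one period, the minimum in (9) is at $y=b$. Since $\hat Y=\hat W-\xi(T)+\hat L$, we get $\hat v(b)=(\pi-e)\mathbb E\hat L+e\theta T-eb$. For Brownian motion reflected on $[0,b]$, the rate $\mathbb E\hat L/T$ tends to $\theta/(1-\exp(-2\theta b/\sigma^2))$, or to $\sigma^2/(2b)$ if $\theta=0$ [7, Chapter 5]. This gives the formula, which is decreasing in $\kappa$ for either sign of $\theta$.

Next,
$$\mathbb ES^2=2\int_0^\infty\mathbb E(S-a)^+\,da\le2m^*\int_0^\infty\mathbb P(S>a)\,da=2m^*.$$
Suppose equality holds. Then $f(a)=\mathbb E(S-a)^+$ satisfies $f=-m^*f'$ almost everywhere, with $f(0)=1$. Hence $\mathbb P(S>a)=\exp(-a/m^*)/m^*$. Since $S>0$, this forces $m^*=1$, and $S$ is exponential. ∎

In this limit, $N$ batteries do as well as $\kappa N$ batteries with exponential times. For Erlang-$k$ times, $\kappa=2k/(k+1)$. For the hyperexponential family above, $\kappa=1+\sqrt{(\chi-1)/(\chi+1)}$. Across these two families, the cost rises with variability up to the exponential and then falls.

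## 5 Conclusions

Under the conditions of Theorem 2, a station with non-exponential charging times is close in value to a one-dimensional dam of capacity $m^*N$. A threshold on the number of depleted batteries, combined with a fixed order of charging, is then nearly optimal. The threshold comes from a convex recursion in one variable, whatever the number of phases.

Three cases remain open. The bounds say nothing when $K$ is comparable to $N$, where Proposition 2 shows that FCFS thresholds can lose order $N$. When $m^*>1$ and (S) fails, for instance because the peak price exceeds $\pi$, the dams in our lower and upper bounds have capacities near $m^*N$ and $N$, so the bounds need not meet. Finally, we have not treated $m^*=\infty$, which includes heavy-tailed charging times.

## Appendix A. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Fix $a$ and let $R=(S-a)^+$. Conditioning first on $\mathcal F_{a+x}$ gives $\mathbb E[(R-x)^+\mid\mathcal F_a]\le m^*\mathbb P(R>x\mid\mathcal F_a)$. Hence, for $k\ge1$,
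$$\mathbb E[R^{k+1}\mid\mathcal F_a]=(k+1)k\int_0^\infty x^{k-1}\mathbb E[(R-x)^+\mid\mathcal F_a]\,dx\le(k+1)m^*\,\mathbb E[R^k\mid\mathcal F_a].$$
By induction, $\mathbb E[R^k\mid\mathcal F_a]\le k!\,(m^*)^k$, and therefore
$$\mathbb E[\exp(\eta(S-a)^+)\mid\mathcal F_a]\le(1-\eta m^*)^{-1}.\tag{10}$$

Fix $t$ and $\delta>0$, and round each $a_j(t)$ up to a multiple of $\delta$. Let $E$ be the event that the rounded values form a given sequence $(s_j)$ and the depleted batteries form a given set $\mathcal D$. Countably many such events partition the sample space.

By (1), $E$ belongs to $\sigma(A)\vee\bigvee_j\mathcal F^j_{s_j}$. The marks remain independent given this $\sigma$-field, so (10) yields
$$\mathbb E\Big[\exp\Big(\eta\sum_{j\in\mathcal D}(S_j-s_j)^+\Big)(1-\eta m^*)^{|\mathcal D|};\,E\Big]\le\mathbb P(E).$$
On $E$, the sum is at least $W(t)-N\delta$. Adding over the events $E$ and letting $\delta\downarrow0$ proves the first claim. The second follows from Jensen's inequality on letting $\eta\downarrow0$. ∎

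We record two facts for later use. By (10), $S$ has an exponential moment. Consider a sum of at most $N$ independent copies of a variable lying between $0$ and $1+S$, or a compound Poisson sum of such copies with mean count at most $N$. Chernoff's bound, with parameter a small multiple of $\pm1/\sqrt N$, gives
$$\mathbb P(|\text{sum}-\text{mean}|>x)\le C\exp\big(-x/(C\sqrt N)\big).\tag{11}$$
Also, $\mathbb EX(T)^2=\Lambda^2+\sigma^2\Lambda\le\sigma^2M^2$. By the Cauchy–Schwarz inequality,
$$\mathbb P(E)\le(\sigma M)^{-2}\quad\Longrightarrow\quad\mathbb E[X(T);E]\le1.\tag{12}$$

*Proof of Proposition 1.* Fix a policy. Choose a grid $(u_i)$ of at most $M$ points, from $0$ to $T$, with $\Lambda(u_i,u_{i+1})\le1$. Lemma 1 with $\eta m^*=1/(2\sqrt N)$ gives
$$\mathbb P\big(W(u_i)>m^*N+x\big)\le\exp\Big(\frac14-\frac{x}{2m^*\sqrt N}\Big).$$
On $[u_i,u_{i+1}]$ we have $W\le W(u_i)+X(u_i,u_{i+1}]$. By (11) and a union bound, the event $E$ that $W$ ever exceeds $b=m^*N+Cr$ has probability at most $(\sigma M)^{-2}$ when $C$ is large.

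Let the dam copy the station's $(U,L)$ until $W$ first exceeds $b$. From that moment, let it dump its content and all further input. This control is adapted and feasible. By (12), its expected cost is at most $J+\pi\mathbb E[X(T);E]\le J+\pi$. ∎

## Appendix B. Proof of Lemma 2

Suppose that $v_k$ has the stated properties. Fix the input on period $k$, and consider any feasible path $(W,U,L)$ from level $w$. Here $U$ and $L$ are counted from $t_{k-1}$, and an initial dump is allowed. We claim that
$$\min\big\{e_kU(t_k)+\pi L(t_k)+v_k(W(t_k))\big\}=\gamma_k(w)+v_k(y_k(w)).\tag{13}$$

*The flat-out path is extremal.* Put $Y(t)=K(t-t_{k-1})-U(t)$ and $f(t)=w+X(t_{k-1},t]-K(t-t_{k-1})$. Both $Y$ and $L$ are nondecreasing, and $f+Y-L\in[0,b]$. Hence
$$Y(t)\ge\sup_{s\le t}\big(L(s)-f(s)\big)^+,\qquad L(t)\ge\sup_{s\le t}\big(f(s)+Y(s)-b\big)^+ .$$
The flat-out path satisfies both relations with equality.

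Suppose that $L\ge L^0$ before some arrival. The first relation and continuity give $Y\ge Y^0$ up to and including that arrival. The second then gives $L\ge L^0$ until the next arrival, because $L^0$ is constant in between. By induction, $L\ge L^0$ and $U\le U^0$ on the whole period.

*Lower bound in (13).* Evaluate all processes at $t_k$, and write $y=W(t_k)$. The objective is at least
$$\bar e_k(w+X_k)+(\pi-\bar e_k)L+v_k(y)-\bar e_ky,\tag{14}$$
where $L\ge L^0$, $y+L\ge W^0+L^0$, and $y\le b\wedge(w+X_k)$.

If $y<W^0$, replacing $(y,L)$ by $(W^0,L^0)$ does not increase (14), since $v_k$ is $\pi$-Lipschitz. We may therefore take $L=L^0$ and $W^0\le y\le b\wedge(w+X_k)$. By convexity, the best such $y$ is $y_k(w)$. This also covers $e_k>\pi$, because $b$ minimizes $v_k(y)-\pi y$.

*Attainment.* If $e_k>\pi$, process nothing and dump the overflow.

If $e_k\le\pi$, put $u=w+X_k-L^0-y_k(w)$. Then $u\le U^0$. Also $u\ge0$: this is clear if $L^0=0$, and otherwise $w+X_k-L^0\ge b$. Follow the flat-out path until $u$ has been processed. Then stop processing, but keep dumping according to $L^0$. From that point the level is nondecreasing and ends at $y_k(w)\le b$, so the path is feasible. This proves (13).

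The minimum in (13) is convex in $w$, since the constraints are linear and the objective is convex. It is nondecreasing, since from a lower level one can follow the same plan and skip any removal that would make the level negative. Its slope is at most $\pi$, since extra initial work can be dumped. Taking expectations gives these properties for $v_{k-1}$.

The input on period $k$ is independent of $\mathcal H_{t_{k-1}}$. By (13), every adapted control therefore satisfies
$$\mathbb E\big[e_kU(t_{k-1},t_k]+\pi L(t_{k-1},t_k]+v_k(W(t_k))\big]\ge\mathbb E\,v_{k-1}(W(t_{k-1})).$$
Summing over $k$ gives $v(b)\ge v_0(0)$. The same independence, applied to (4), gives $\mathbb E\,\Xi=v_0(0)$. ∎

## Appendix C. Proof of Lemma 3

In this proof, the constants hidden in $O(\cdot)$ do not depend on $C_0$. Since $b>0$ implies $r<\beta N/C_0$, we can make $r/N$ as small as needed by taking $C_0$ large.

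**Step 1: the event $\mathcal A$.** Whether a demand is admitted depends only on the arrival times and on earlier marks. The marks of the admitted batteries, extended by independent copies, thus form an i.i.d. sequence. For a constant $C$, let $\mathcal A$ be the event that:

(a) $S_j\le C\log M$ for all $j\le A(T)$;

(b) for all $s<t$, both $A(s,t]$ and $X(s,t]$ are within $Cr(1+\Lambda(s,t)/N)$ of $\Lambda(s,t)$;

(c) over any $d$ consecutively admitted batteries, the sums of $\mathbf 1\{S>\tau\}$, $\tau$ and $S-\tau$ are within $Cr(1+d/N)$ of $qd$, $cd$ and $q\beta d$, respectively.

For (b), it suffices to consider endpoints on the grid of Appendix A, by monotonicity, and windows with $\Lambda(s,t)\le N$, by splitting. When $r/N$ is small, (b) gives $A(T)\le2M$. For (a) and (c) it then suffices to consider the first $2M$ marks and blocks with $d\le N$.

There are $O(M^2)$ conditions in all. By (10) and (11), $\mathbb P(\mathcal A^c)\le(\sigma M)^{-2}$ for large $C$, so (12) applies.

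We work on $\mathcal A$ from now on. As $r/N$ is small, (b) and (c) give two rules:

- If $A(s,t]$ or $\Lambda(s,t)$ is $O(N)$, then both are, and they differ by $O(r)$.
- A block containing at most $N$ batteries with $S>\tau$ has length $O(N)$, so its errors in (c) are $O(r)$.

**Step 2: work and count.** Number the admitted batteries in order, and let $n(t)$ be the number admitted by time $t$. Let $g(t)$ be the largest $j\le n(t)$ such that fewer than $K$ of the batteries $1,\dots,j-1$ are unscreened. Define $h(t)$ in the same way, with "depleted" in place of "unscreened". Both are $0$ when $n(t)=0$.

The functions $g$ and $h$ are nondecreasing, and $h\le g$. The order of charging implies the following:

- No battery beyond $g$ has been charged, and at most $K$ of the first $g$ are unscreened.
- No battery beyond $h$ has been charged past its screening time, and at most $K$ of the first $h$ are depleted.

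Call $F=n-g\le N$ the *backlog*. Using (a) for the at most $2K$ exceptional batteries,
$$I=F+\sum_{h<j\le g}\mathbf 1\{S_j>\tau_j\}+O(K),\qquad W=\sum_{g<j\le n}S_j+\sum_{h<j\le g}(S_j-\tau_j)+O(r).$$
Every battery counted in the first sum is still depleted, so $g-h=O(N)$. By (c), $I=F+q(g-h)+O(r)$ and $W=F+q\beta(g-h)+O(r)$. Hence
$$W=\beta I-(\beta-1)F+O(r).\tag{15}$$

**Step 3: the backlog is $O(r)$.** Under (F), $F\equiv0$. Assume (S). Then $q<1$, because $q\beta\le1<\beta$. Also $c>0$, because $\tau=S>0$ with probability $1-q$.

Since $q\beta\Lambda(t_{k-1},t_k)\ge\beta N>b$, the function $\zeta$ vanishes at the start of each period. Consequently,
$$0\le\zeta\le b,\qquad\zeta(t)-\zeta(s)\le q\beta\Lambda(s,t)\quad(s<t).\tag{16}$$

We first show that
$$\beta I(t)\ge\zeta(t)-O(r)\quad\text{for all }t.\tag{17}$$
Suppose $\beta I(t)<\zeta(t)$. Let $s$ be the supremum of the earlier times at which $\beta I\ge\zeta$. It lies in the same period as $t$. At most $K$ batteries finish at once, so $\beta I(s)\ge\zeta(s)-\beta K$. On $(s,t]$ the policy is off and $I<N$, so $I(t)-I(s)=A(s,t]\le N$. Thus $I(t)-I(s)=\Lambda(s,t)+O(r)$, and (17) follows from (16).

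Now consider a maximal interval on which $F>0$. It starts at a time $s_0$ with $F(s_0)=1$. Throughout the interval, exactly $K$ of the first $g$ batteries are unscreened. Only these are charged, and all $K$ are charged whenever the policy is on.

Take $s\le t$ in this interval, and put $d=g(t)-g(s)$. Among the batteries $g(s)+1,\dots,g(t)$, those with $S>\tau$ are still depleted at $t$, so $d=O(N)$. Up to $2K$ exceptions, the charging done in $(s,t]$ is exactly the screening of these $d$ batteries. By (a) and (c), it takes $cd+O(r)$ units of work and completes $(1-q)d+O(r)$ batteries. Since $n(t)-n(s)=d+F(t)-F(s)$, we obtain
$$\begin{aligned}
I(t)-I(s)&=qd+F(t)-F(s)+O(r)\\
&=q\big(n(t)-n(s)\big)+(1-q)\big(F(t)-F(s)\big)+O(r).
\end{aligned}\tag{18}$$

Suppose the policy is on throughout $(s,t)$. Then $c\Lambda(s,t)\le K(t-s)=cd+O(r)$. It follows that $n(t)-n(s)\le A(s,t]\le d+O(r)$. Thus
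$$F(t)\le F(s)+O(r)\quad\text{if the policy is on throughout }(s,t).\tag{19}$$

Let $s^*$ be the first time in the interval at which $I=N$, with $s^*=\infty$ if there is none.

*Times $t\le s^*$.* No demand in $(s_0,t]$ is lost, so $A(s_0,t]=n(t)-n(s_0)=O(N)$. Hence $n(t)-n(s_0)=\Lambda(s_0,t)+O(r)$. If the policy is off at $t$, then (16) and (17) give
$$I(t)-I(s_0)\le q\Lambda(s_0,t)+O(r).$$
The second line of (18) then yields $F(t)=O(r)$.

If the policy is on at $t$, let $s$ be the supremum of the off times in $[s_0,t]$, or $s=s_0$ if there are none. The upward jumps of $F$ have size one, so $F(s)=O(r)$. By (19), $F(t)=O(r)$.

*Times $t>s^*$.* The first line of (18) gives $I(t)\ge N-F(s^*)-O(r)=N-O(r)$. For large $C_0$, this exceeds $b/\beta$. The policy therefore stays on for the rest of the interval, and (19) gives $F(t)=O(r)$.

By (15), $|W-\beta I|=O(r)$ in both settings. Choose $C_1$ so that $|W-\beta I|\le\rho-\beta K$.

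- If $W>\zeta+\rho$, then $\beta I>\zeta+\beta K$, so $K$ chargers run.
- If $W<\zeta-\rho$, then $\beta I<\zeta$, so none runs.
- A demand is lost only when $I=N$, and then $W\ge\beta N-\rho$.

This proves (i).

**Step 4: the path $Z$.** On a period with $e_k>\pi$, put $Z(t)=b\wedge(w_{k-1}+X(t_{k-1},t])$. This path processes nothing, ends at $w_k$, and costs $\gamma_k(w_{k-1})$.

On a period with $e_k\le\pi$, let $W^0$ be the flat-out path from $w_{k-1}$, and put
$$H_0(t)=z_k-X(t,t_k]+c\Lambda(t,t_k),\qquad H=H_0-(z_k-w_{k-1}-X_k)^+,\qquad Z=\max\{W^0,H\}.$$

If $\Lambda(t,t_k)\ge N/q$, then $\zeta(t)=0$. In this case (b) gives, for large $C_0$,
$$H_0(t)\le b+Cr-\Big(q\beta-\frac{Cr}N\Big)\frac Nq\le0.\tag{20}$$
If $\Lambda(t,t_k)<N/q$, then (b) gives $H_0(t)=z_k-q\beta\Lambda(t,t_k)+O(r)$. After enlarging $C_1$, we have $|H_0^+-\zeta|\le\rho$ on the whole period. In particular, $Z\le b+\rho$.

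*Endpoints.* Clearly $Z(t_k)=w_k$. Under (F), $c=0$, so $H(t_{k-1})\le w_{k-1}$. Under (S), (20) applies at $t_{k-1}$. It gives $z_k\le X_k$, so $H=H_0$ and $H(t_{k-1})\le0$. In both settings $Z(t_{k-1})=w_{k-1}$, and the pieces fit together.

*Cost.* Between arrivals, $W^0$ and $H$ decrease at rates in $[0,K]$, since $c\lambda\le K$. So does their maximum, and this defines $U^Z$. At an arrival of size $S_j$, the path $H$ jumps by $S_j$ and $W^0$ jumps by $S_j-\Delta L^0$. Thus $Z$ jumps by $S_j-\Delta L^Z$, where $0\le\Delta L^Z\le\Delta L^0$. The cost of $Z$ on the period is
$$e_k(w_{k-1}+X_k-w_k)+(\pi-e_k)L^Z(t_{k-1},t_k]\le\gamma_k(w_{k-1}).$$

*Tracking.* If $Z>\zeta+\rho$, then $Z>H_0^+$. Hence $Z=W^0>\max\{H,0\}$, and $\dot U^Z=K$.

If $Z<\zeta-\rho$, then $0\le Z<H_0$, so $H<H_0$. This can happen only under (F) with $z_k>w_{k-1}+X_k$. In that case $H(t)=w_{k-1}+X(t_{k-1},t]\ge W^0(t)$ on the whole period, so $\dot U^Z=0$.

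This proves (ii). The constant $C_1$ does not depend on $C_0$, so we may finally require $C_0\ge4C_1+3$. ∎

## Appendix D. Proof of Lemma 4

Convex combinations of controls are feasible for the corresponding combinations of capacities, and the cost is linear. This gives convexity, and monotonicity is clear. The expectation of a dam control is a fluid control with the same cost, so $\bar v\le v$.

For the upper bound in (8), take a fluid control for capacity $b-\delta$, with level $\bar W$. Apply its processing and dumping to the random dam, skipping any part that would make the level negative. In addition, dump the overflow above $b$, and let $L'$ be the cumulative overflow. The expected cost is at most the fluid cost plus $\pi\mathbb EL'(T)$.

Let $x=W-\bar W$ and $f(x)=(x^+)^2$. The process $x$ changes in three ways.

- It follows $X(t)-\Lambda(0,t)$. Since $f(x+S)-f(x)-Sf'(x)\le S^2$, this adds at most $\sigma^2\Lambda$ to $\mathbb Ef(x)$ over the horizon.
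- It rises when a removal is skipped. Then $W=0$, so $x\le0$ and $f(x)$ does not change.
- It falls at an overflow, to a value of at least $\delta$. This lowers $f(x)$ by at least $2\delta\,\Delta L'$.

Since $f\ge0$ and $x(0)=0$, we get $2\delta\,\mathbb EL'(T)\le\sigma^2\Lambda$. This proves (8).

For the Lipschitz bound, let $\tilde e=\pi$ on $\{\lambda>K\}$ and $\tilde e=e\wedge\pi$ elsewhere. Any fluid control for capacity $b$ costs at least
$$\int\tilde e\,d(U+L)-K\int(\tilde e-e)^+dt=\int\big[\tilde e\lambda-K(\tilde e-e)^+\big]dt-\int\tilde e\,d\bar W.$$
The first integral on the right equals $\bar v(0)$, the least cost of removing all input as it arrives. By integration by parts, the second is at most $b(\pi+\mathrm{TV}(\tilde e))\le b(\Gamma+2\pi\nu)$.

Hence $\bar v(0)-\bar v(b)\le b(\Gamma+2\pi\nu)$ for every $b$. As $\bar v$ is convex and nonincreasing, it has the stated Lipschitz constant. ∎

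## Appendix E. Proof of Proposition 2

In both examples, only completions are observed. The horizon opens with a burst of $2N$ expected demands, too short for any battery to finish. The losses in this burst are the same under every policy, and we omit them. The burst depletes all $N$ batteries, except on an event whose probability is exponentially small in $N$. That event contributes $O(1)$ to the costs.

**(i)** Let $S\equiv1$ and $e\equiv1/2$. The first burst occupies $[0,0.1]$. The only other demand is a burst of mean $K/2$ on $[2,2.1]$, and $T=2.1$. Charging $K/2$ batteries between the bursts costs $K/4+O(\sqrt K)$, including penalties.

Under an FCFS threshold policy, the $K$ oldest batteries are charged together from time $0.1$ until the first completion. If a completion occurs, the policy has paid at least $0.45K$. If none occurs, the whole second burst is lost. The expected cost is thus at least $0.45K-O(\sqrt K)$, and the gap is at least $K/5-O(\sqrt K)$.

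**(ii)** Let $K=1$, and let $S$ equal $2/3$ or $4/3$ with equal probabilities. Then $m^*=1$. The first burst occupies $[0,1/2]$. It is followed by three windows without demand, of lengths $2N/3$, $N/3$ and $N/3$. A final burst has mean $2N$ and length $1/2$. The price is $1/2$ in the second window and $0$ elsewhere.

Put $\psi=\sum_{j\le N}S_j-N$. One policy gives each battery $2/3$ units of charge in the first window, which reveals $\psi$. It then buys $\psi^+$ units in the second window and finishes every battery in the third. Its cost is $N+\frac12\mathbb E\psi^++O(1)$.

Now take an FCFS threshold policy, and let $y$ be its charging time in the second window. When the final burst begins, $W\ge(\psi-y-\frac12)^+$, and $\mathbb EI\ge\mathbb EW$ by Lemma 1. At most one battery finishes during that burst. The cost is therefore at least
$$N+\mathbb E\big[\tfrac12y+(\psi-y)^+\big]-O(1)=N+\tfrac12\mathbb E\psi^++\tfrac12\mathbb E|y-\psi^+|-O(1).$$

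It remains to bound $\mathbb E|y-\psi^+|$ from below. Let $y'$ be the part of $y$ spent on the first $\lfloor0.9N\rfloor$ batteries. It is independent of the charging times of the later batteries.

With probability at least $1/2$, the first $\lfloor0.9N\rfloor$ batteries contribute a nonnegative amount to $\psi$. Conditioning on them and applying the central limit theorem to the rest gives $\mathbb P(|y'-\psi^+|\ge c_1\sqrt N)\ge1/8$, for some $c_1>0$ and all large $N$.

If $y\ne y'$, then the first $\lfloor0.9N\rfloor$ batteries finish before the second window ends. Outside an event of vanishing probability, this forces $y\ge N/5$, while $\psi^+\le N/10$. Hence $\mathbb P(|y-\psi^+|\ge c_1\sqrt N)\ge1/9$ for large $N$, which proves (ii). ∎

## Appendix F. Proof of Theorem 4

Consider the recursion (4) for the $N$th station with capacity $Nb_N$, where $b_N\to b>0$. We first show that
$$\frac1N\Big(v_0(0)-N^2\int_0^Te\Big)\longrightarrow\hat v(b).\tag{21}$$

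Let $Y^0$ be the unused processing capacity of the flat-out path in period $k$. With times measured on the scale of the $N$th station, and processes evaluated at $t_k$, relation (2) gives
$$\gamma_k=e_kK(t_k-t_{k-1})+\pi L^0-e_kY^0-e_k(y_k-W^0).$$
The first terms sum to $N^2\int_0^Te$. After removing them and dividing work by $N$, the recursion (4) becomes (9) with capacity $b_N$, apart from two changes.

First, $\xi$ is replaced by
$$\xi_N(t)=\frac{X(N^2t/K)-N^2t}{N},$$
which converges weakly to $\xi$ by the functional central limit theorem. Second, the minimum carries the extra constraint $y\le x+X_k/N$. Since $X_k$ is of order $N^2$, this constraint is inactive with probability tending to one. When active, it changes the minimum by a bounded amount.

The two-sided reflection map, including both pushing processes, is continuous in the uniform topology [15, §14.8]. By translation and scaling, it is also continuous in the starting point and in $b$. Thus the scaled triple $(\hat W_N,\hat Y_N,\hat L_N)$ converges weakly to $(\hat W,\hat Y,\hat L)$ whenever the starting points converge.

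To pass to expectations, apply the change-of-variables formula to $\hat W_N^2$ over one period. This gives
$$2b_N\hat L_N\le b_N^2+2\int\hat W_N(t-)\,d\xi_N(t)+\sum(\Delta\xi_N)^2 .$$
The right side is bounded in $L^2$, because $\hat W_N$ and $\theta$ are bounded and $\mathbb ES^4<\infty$. Hence $\hat L_N$ is uniformly integrable, and so is $\hat Y_N$ by the balance equation.

The scaled value functions are $\pi$-Lipschitz by Lemma 2. Backward induction on $k$ now shows that they converge to $\hat v_k$ along every convergent sequence of starting points. This proves (21). Since (21) holds for every sequence $b_N\to b$, the function $\hat v$ is continuous on $(0,\infty)$.

In the present regime, $r=o(N)$ and $\Gamma$ is fixed. By Proposition 1, Lemma 2 and (21), the lower limit of the centered and scaled $V_N$ is at least $\hat v(m^*)$.

For the upper limit, take $\tau\equiv0$ if $m^*=1$. Otherwise take any screening time with $\beta>1$. Condition (S) then holds for large $N$, because $c<1$ and every period has order $N^2$ expected demands. By (7) and (21), the centered and scaled cost of the threshold policy has upper limit at most $\hat v(\beta)$.

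Finally, let $\beta\to m^*$ and choose a diagonal sequence of screening times. By the continuity of $\hat v$, this proves both assertions. ∎
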